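# Softmax or Nothing: Convex Calibrated Surrogates, Matroids, and Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinary classification, softmax cross-entropy is convex, turns every score vector into a valid probability estimate, and gives the optimal decision through the largest score. The standard surrogates for learning to defer each lose one of these properties. We determine which tasks can have all three, among losses that, like the log loss, charge an unbounded penalty for ruling out the observed outcome.

Our main theorem covers every 0/1-valued target loss, any link, any score dimension, and any linear decision layer. A convex surrogate with these properties that estimates the outcome distribution exists if and only if the success sets of the actions are the bases of a matroid, after indistinguishable outcomes are merged. Whenever one exists, a two-level softmax is one. Otherwise, every such log-likelihood has worst-case decision regret at least $1/(2n)$ on $n$ outcomes.

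In learning to defer, only class probabilities and expert accuracies need to be estimated. Here we prove that such a surrogate exists if and only if there are two classes and no consultation fees. With three or more classes and a free expert, the log-likelihood has worst-case regret at least $1/6$. The non-convexity of the asymmetric softmax loss therefore cannot be removed by a better link.

## 1 Introduction

A classifier that can pass an input to a human expert must decide who answers, and it should report how reliable the answer is. In learning to defer (L2D), both jobs are usually learned by minimizing one surrogate loss.

Mozannar and Sontag [1] gave a consistent cross-entropy surrogate. Verma and Nalisnick [2] observed that its estimate of expert accuracy can exceed one, and proposed a one-versus-all loss. Cao et al. [3] traced the problem to the symmetry of the loss. Their *asymmetric softmax* maps the scores to exactly the valid estimates and preserves their argmax. More recently, Montreuil et al. [4] returned to convexity by using separate softmax and sigmoid heads, and they decide by comparing the resulting probabilities. For three or more classes, the situation is as follows.

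| Surrogate | Convex in the scores | No invalid scores | Linear decision rule |
|---|---|---|---|
| Cross-entropy [1] | yes | no | yes |
| Logistic one-versus-all [2] | yes | no | yes |
| Asymmetric softmax [3] | no | yes | yes |
| Decoupled heads [4] | yes | yes | no |

Ordinary softmax has all three properties. Together they make logistic regression a convex problem, a probability model, and a linear classifier. Cao et al. suggest that further asymmetric losses may be found. Could one of them recover all three properties for L2D? More generally, which decision tasks have a counterpart of logistic regression?

We answer both questions for *steep* losses, which diverge when an observed event is assigned vanishing probability. Our contributions are the following.

- **A characterization.** A task with a 0/1-valued loss admits such a surrogate exactly when it is a matroid up to merging outcomes. In that case a two-level softmax already works (Theorem 2).
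- **An answer for L2D.** We settle every number of classes and experts and every useful fee. The negative results hold for all rules with convex decision regions, including linear classifier–rejector pairs. For positive fees they do not require steepness (Theorem 1).
- **Explicit gaps.** The failures come with regret lower bounds that do not depend on the link or on the score dimension.

The proofs follow a surrogate along rays in score space. A topological argument shows that every facet of the probability range is reached along a ray. Convex combinations of these rays then force the matroid exchange axiom.

## 2 Preliminaries

### 2.1 Problem Setting

We work conditionally on the input. A *task* consists of a polytope $P$, whose vertices are the possible observations, and finitely many actions with affine rewards $r_a:P\to\mathbb R$. If the observation has mean $p\in P$, the regret of action $a$ is $\max_b r_b(p)-r_a(p)$. We call $a$ *$\varepsilon$-optimal* at $p$ if its regret is at most $\varepsilon$.

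**L2D.** There are $K\ge2$ classes and $J\ge1$ experts. The observation is $(e_y,c)$, where $c_j\in\{0,1\}$ records whether expert $j$ is correct. Thus $P=\Delta^K\times[0,1]^J$, and $p=(\eta,q)$ lists the class probabilities and expert accuracies. Predicting $y$ earns $\eta_y$, and deferring to expert $j$ earns $q_j-\gamma_j$. We assume that the fees satisfy $0\le\gamma_j<1-1/K$, since a more expensive expert is never needed.

**Hit-or-miss tasks.** There is a set $Z$ of $n\ge2$ outcomes, and $P=\Delta^Z$. An action is identified with the set $A\subseteq Z$ on which it succeeds, and it earns $p(A)=\sum_{z\in A}p_z$. Every 0/1-valued loss matrix has this form. We discard dominated actions, so the actions form an antichain $\mathcal A$.

### 2.2 Exact Surrogates and Decision Rules

A surrogate is a function $L:\mathbb R^d\times P\to[0,\infty)$ that is affine in its second argument, so that $L(u,p)$ is the expected loss of score $u$. On a simplex this is no restriction. For L2D it is the form
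$$L(u,(e_y,c))=\phi(u,y)+\sum_j c_j\,\phi(u,K+j)$$
of Charusaie et al. [5], with arbitrary $\phi$ and $d$. All four losses in the table have this form.

We call $L$ *convex* if it is convex in $u$. Write $H(p)=\inf_uL(u,p)$ and $\mathcal E(u,p)=L(u,p)-H(p)$.

**Definition 1** (Exact and steep surrogates). A surrogate with an estimator $\psi:\mathbb R^d\to P$ is *exact* if:

- **(E1)** $\mathcal E(u,\psi(u))=0$ for every $u$;
- **(E2)** for every $p\in P$, $\mathcal E(u_k,p)\to0$ implies $\psi(u_k)\to p$.

It is *steep* if $L(u_k,z)\to\infty$ whenever $z$ is a vertex and $\psi(u_k)$ converges to a point of a facet that does not contain $z$.

Condition (E2) says that minimizing the loss recovers the true probabilities. Condition (E1) says that no score is invalid: each is optimal for some distribution. This is the property of the asymmetric softmax used in the proof of [3, Theorem 2].

The main examples are *likelihood surrogates*. Take any link $\psi$ onto a dense subset of the relative interior of $P$. For a hit-or-miss task, use $-\log\psi_z(u)$. For L2D, write $\psi=(\hat\eta,\hat q)$ and use
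$$-\log\hat\eta_y(u)-\sum_j\big[c_j\log\hat q_j(u)+(1-c_j)\log(1-\hat q_j(u))\big].$$
These surrogates are steep, and they are exact by the Gibbs and Pinsker inequalities. The loss of [3] is one of them.

**Definition 2** (Decision rules). A *convex rule* is a cover of $\mathbb R^d$ by closed convex sets $D_a$, one per action and possibly empty. It is *linear* if
$$D_a=\{u:s_a(u)\ge s_b(u)\text{ for all }b\}$$
for affine functions $s_a$ indexed by some of the actions, with the other regions empty. The rule is *$\varepsilon$-consistent* if $a$ is $\varepsilon$-optimal at $\psi(u)$ whenever $u\in D_a$. It is *consistent* if this holds with $\varepsilon=0$.

If a rule is not $\varepsilon$-consistent, then for some distribution an exact minimizer of the surrogate risk has regret above $\varepsilon$.

Fixed tie-breaking gains nothing. The estimator of an exact convex surrogate is continuous (Lemma 1), so regions can be replaced by their closures. In a linear rule, one first deletes duplicate functions and functions that are never the unique maximizer.

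### 2.3 Previous Results on Convexity and Decoding

Each of our requirements can be met once another is dropped. Least squares gives convex surrogates with linear decoding for all finite tasks, but it has invalid scores [6]. Projection-based losses are convex and respect the probability range, but in general they decode through a nonlinear map [7]. The convolutional losses of [8] also use a tailored nonlinear decoder.

Earlier characterizations and impossibility results concern particular losses or decoders. They cover max-margin losses with argmax decoding [9], ranking by sorting [10], and classifier–rejector surrogates for rejection [11]. Reid et al. [12] study the convexity of composite losses. Sablica et al. [13] single out the multinomial logit by concavity within specific families of links.

The easy direction of our main theorem rests on a classical fact: the optimal bases of a matroid depend only on the order of the weights [14, 15]. It generalizes the top-$k$ consistency of softmax [16]. Our contribution is the converse, in which the loss, link, dimension, and decision layer are all free.

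## 3 Obstruction to Convex Losses for L2D with Probability Estimation

**Theorem 1** (Classification for L2D). *An exact, steep, convex surrogate with a consistent convex rule exists if and only if $K=2$ and all fees are zero. More precisely, the following hold in every score dimension.*

*(a) Let $K\ge3$ and let some fee be zero. Then no exact, steep, convex surrogate has a consistent convex rule. No convex likelihood surrogate has an $\varepsilon$-consistent convex rule with $\varepsilon<1/6$.*

*(b) Let some fee $\gamma$ be positive. Then no exact convex surrogate, steep or not, has an $\varepsilon$-consistent convex rule with*
$$\varepsilon<\min\{\gamma,\ 1-1/K-\gamma,\ 1/K\}.$$

*(c) If $K=2$ and all fees are zero, there is a convex likelihood surrogate with a consistent linear rule.*

The proof is in Appendix B. To see the idea of (a), take three classes. Deferring can be clearly optimal when any one class is impossible. The deferral region therefore contains a ray toward each facet $\eta_k=0$. Being convex, it also contains a ray toward the intersection of two such facets, where the label is certain.

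Along this last ray, the loss on an example with that label and a wrong expert cannot increase. The estimated expert accuracy thus stays below one. In the limit, the rule prefers a fallible expert to a classifier that is certainly right.

In particular, for $K\ge3$, **every maxima-preserving link onto the interior of $\Delta^K\times[0,1]$ has a non-convex log loss.** Adding outputs or a separate linear rejector does not help.

**Remark 1.** Steepness cannot be dropped from (a). Applying the projection construction of Blondel [7] to the loss of [1] gives an exact convex surrogate with argmax decoding for one free expert (Appendix C). It can report an expert accuracy of exactly one at a finite score, and it pays only a finite loss when that expert errs.

## 4 Universality of Softmax for Hit-or-Miss Tasks

### 4.1 Two-Level Softmax for Matroidal Tasks

Call a set *independent* if it is contained in a member of $\mathcal A$. Call two outcomes *twins* if they belong to the same members of $\mathcal A$.

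**Definition 3** (Matroidal tasks). The family $\mathcal A$ is *matroidal* if it becomes the family of bases of a matroid when one outcome is kept from each twin class.

Let $G_1,\dots,G_m$ be the twin classes. The *two-level softmax* has one score $u_i$ for each class and a vector $u^{(i)}$ of scores within that class. Its link and decision scores are
$$\psi_z(u)=\operatorname{softmax}(u_1,\dots,u_m)_i\cdot\operatorname{softmax}(u^{(i)})_z\quad(z\in G_i),\qquad s_A(u)=\sum_{i:\,G_i\subseteq A}u_i. \tag{1}$$
Without twins, this is the ordinary softmax.

**Proposition 1.** *If $\mathcal A$ is matroidal, the log loss of (1) is a convex likelihood surrogate and its linear rule is consistent. At any $p$, the action chosen at $u$ has regret at most $\sqrt{2\mathcal E(u,p)}$.*

The proof is in Appendix D.

### 4.2 No Other Surrogate Handles More Tasks

**Theorem 2** (Main theorem). *For a hit-or-miss task $\mathcal A$, the following are equivalent.*

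*(i) In some dimension, an exact, steep, convex surrogate has a consistent linear rule.*

*(ii) In some dimension, a convex likelihood surrogate has a consistent convex rule.*

*(iii) The linear rule of the two-level softmax (1) is consistent.*

*(iv) The family $\mathcal A$ is matroidal.*

*If these conditions fail, no convex likelihood surrogate, in any dimension, has an $\varepsilon$-consistent linear rule with $\varepsilon<1/(2n)$.*

The proof is in Appendix E. Statement (ii) covers every model with log-concave outcome probabilities and dense range, including multinomial probit and hierarchical softmax with any tree. None of these gives convex Bayes regions for a task that (1) cannot handle.

### 4.3 Connection with L2D and Other Tasks

We write $I+x$ for $I\cup\{x\}$ and $I-x$ for $I\setminus\{x\}$. A nonempty down-closed family fails to be a matroid exactly when it has a *violation* [15, Theorem 39.1]. This is a set $I$ and distinct $x,y,z\notin I$ such that
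$$I+x\text{ and }I+y+z\text{ are independent},\qquad I+x+y\text{ and }I+x+z\text{ are dependent}. \tag{2}$$
A violation in which $y$ and $z$ are not twins survives the merging of twins. It therefore shows that $\mathcal A$ is not matroidal.

Classification, coarse-label classification, top-$k$ prediction, and top-$k$ prediction with quotas on disjoint groups are all matroidal. Predicting a window of $k$ consecutive labels is not, for $2\le k\le n-2$. To see this, take $I=\emptyset$ and $(x,y,z)=(1,k+1,k+2)$.

Fee-free L2D is a hit-or-miss task on the outcomes (label, correctness vector), and it has no twins. Take $I=\emptyset$ and
$$x=(2,\mathbf 0),\qquad y=(1,\mathbf 0),\qquad z=(1,e_1).$$
This is a violation. Theorem 2 therefore also excludes steep surrogates with arbitrary dependence on label and correctness, if they estimate the joint law and use a linear rule. This holds even for two classes.

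## 5 Conclusion

Among steep surrogates for hit-or-miss tasks, softmax is universal. It combines convexity, exact probability estimation, and linear decisions whenever any surrogate does, and this happens exactly for matroidal tasks. For L2D, estimating only the class probabilities and expert accuracies rescues the binary fee-free case and no other. The trade-off among the existing L2D losses thus comes from the task itself. Appendix F lists what our results leave open.

## A Exact Convex Surrogates at Infinity

Throughout this appendix, $(L,\psi)$ is exact and convex, and $(D_a)$ is an $\varepsilon$-consistent convex rule. We use three standard facts [17, Sections 8 and 27].

- If a closed convex set contains one ray with direction $v$, it contains every such ray that starts in the set. These directions form its recession cone.
- A finite convex function either is nonincreasing along every line with direction $v$, or tends to $+\infty$ along every ray with that direction. The directions of the first kind form a closed convex cone.
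- If this cone is $\{0\}$, the function has a nonempty compact set of minimizers.

Let $R_a$ be the recession cone of $D_a$, with $R_a=\emptyset$ if $D_a$ is empty. Define
$$F(v)=\{p\in P:L(\cdot,p)\text{ is nonincreasing in direction }v\}.$$
Since $L$ is nonnegative and affine in $p$, the set $F(v)$ is a face of $P$.

**Lemma 1.** *The function $H$ is continuous. If $p_k\to p$ and $\mathcal E(u_k,p_k)\to0$, then $\mathcal E(u_k,p)\to0$. The estimator $\psi$ is continuous and has dense image. A score $u$ minimizes $L(\cdot,p)$ exactly when $\psi(u)=p$.*

*Proof.* Near $p$, the polytope agrees with its tangent cone. Hence $p_k=(1-t_k)p+t_kp'_k$ with $p'_k\in P$ and $t_k\to0$, and so
$$L(u,p_k)\ge(1-t_k)L(u,p)\quad\text{for all }u.$$
This makes $H$ lower semicontinuous. It is upper semicontinuous as an infimum of affine functions. The same inequality gives $\limsup L(u_k,p)\le H(p)$.

If $u_k\to u$, then $\mathcal E(u_k,\psi(u))\to0$, so $\psi(u_k)\to\psi(u)$ by (E2). The remaining claims follow directly from (E1) and (E2). ∎

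Say that $p$ is *decisive* for $a$ if $a$ is the only $\varepsilon$-optimal action at $p$. By Lemma 1, there are then scores $u$ with $\psi(u)$ arbitrarily close to $p$ that lie in $D_a$ and in no other region.

**Lemma 2** (Limits along a ray). *Fix $v\ne0$ and let $F=F(v)$.*

*(a) The limits*
$$\bar\psi(u)=\lim_{t\to\infty}\psi(u+tv),\qquad \bar L(u,p)=\lim_{t\to\infty}L(u+tv,p)\quad(p\in F)$$
*exist. They form an exact convex surrogate on $F$ with score space $\mathbb R^d/\mathbb Rv$. In it, the face associated with the image of any $w$ contains $F(w)\cap F$.*

*(b) The sets $\bar D_a=\operatorname{cl}(D_a+\mathbb Rv)$, for the actions with $v\in R_a$, form an $\varepsilon$-consistent convex rule. It is linear if the original rule is linear.*

*(c) At every $p\in F$, some action $a$ with $v\in R_a$ is $\varepsilon$-optimal. Conversely, if $v\in R_a$ and $u\in D_a$, then $a$ is $\varepsilon$-optimal at $\bar\psi(u)$.*

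*(d) If $F(-v)=F$, then $F=P$.*

*Proof.* (a) Let $\psi(u+t_kv)\to p$ along some sequence $t_k\to\infty$. By (E1) and Lemma 1, $\mathcal E(u+t_kv,p)\to0$. Thus $p\in F$, and monotonicity gives $\mathcal E(u+tv,p)\to0$. By (E2), $\psi(u+tv)\to p$. Moreover, $\bar L(u,p)=H(p)$.

The function $\bar L$ is convex in $u$, affine in $p$, and invariant along $v$. It satisfies $H\le\bar L\le L$ on $F$. Its infimum is therefore $H$, and (E1) follows.

For (E2), suppose $\bar L(u_k,p)\to H(p)$. Choose $t_k$ so large that $L(u_k+t_kv,p)$ and $\psi(u_k+t_kv)$ are within $1/k$ of their limits. Then apply (E2) for $L$. The last claim holds because limits of nonincreasing functions are nonincreasing.

(b) A tail of each ray $u+tv$ lies in one of the finitely many convex regions. Hence the new sets cover the score space. If $v\in R_a$ and $u\in D_a+\mathbb Rv$, that tail lies in $D_a$, so $a$ is $\varepsilon$-optimal at $\bar\psi(u)$. Continuity of $\bar\psi$ extends this to the closure.

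For a linear rule, $D_a+\mathbb Rv$ is the set where $s_a$ is maximal among the functions $s_b$ with the largest slope along $v$. Subtracting one of these functions from all of them makes them invariant along $v$.

(c) This follows from (b), because $\bar\psi$ has dense image in $F$ and there are finitely many actions.

(d) Fix $u$ and let $p=\bar\psi(u)$. The function $L(\cdot,p)$ is constant along $v$, so $L(u,p)=H(p)$. Thus $\psi(u)=p\in F$. Since $\psi$ has dense image, $F=P$. ∎

For a vertex $z$, let $\Gamma_z$ be the closure of $\{(\psi(u),L(u,z)):u\in\mathbb R^d\}$ in $P\times\mathbb R$. Every iterated limit whose face contains $z$ has its corresponding pairs in $\Gamma_z$. In particular, limits of a likelihood surrogate still satisfy the log-loss formula.

Call a surrogate *reduced* if $F(v)\ne P$ for all $v\ne0$. Repeatedly taking limits along directions with $F(v)=P$ produces a reduced surrogate on $P$, since each step lowers the dimension. A *direction of a facet* $F$ is a vector $\rho$ with $F(\rho)=F$.

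**Lemma 3** (Facets are reached along rays). *For a reduced surrogate, the following hold.*

*(a) We have $d=\dim P$, and every facet has a direction.*

*(b) The limit along a facet direction is reduced.*

*(c) Let $\rho,\rho'$ be directions of two facets that meet in a face $E$ of codimension two. If $0\notin[\rho,\rho']$, then $F(v)=E$ for some $v\in[\rho,\rho']$.*

*Proof.* (a) If $d=0$, then (E2) forces $P$ to be a point. Let $d\ge1$. We prove the following claim, by an argument in the spirit of Vietoris-type mapping theorems [18].

*Claim: if $p$ lies in no $F(v)$ with $v\neq0$, then $p\in\operatorname{relint}P$ and $d=\dim P$.*

For such a $p$, the minimizer set $\psi^{-1}(p)$ is nonempty and compact. Translate so that it contains $0$. Let $\mathbb S$ be a sphere of radius $r$ about $0$ that strictly encloses it. For all small $\tau>0$,
$$\psi(\mathbb S)\subseteq Q:=\{p'\in P:\|p'-p\|\ge\tau\}.$$
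By Lemma 1, $\beta=\min_{p'\in Q}\mathcal E(0,p')$ is positive. By compactness, there is $r'$ such that every $p'\in Q$ has a score of norm at most $r'$ with excess risk below $\beta/2$.

Choose $\delta>0$ with $\delta(r+r')^2<\beta/2$, and set
$$T(p',x)=\operatorname*{argmin}_u\{L(u,p')+\delta\|u-x\|^2\}.$$
This map is continuous by strong convexity. The choice of $\delta$ ensures that $T(p',x)\ne0$ whenever $p'\in Q$ and $\|x\|\le r$. By (E1), $T(\psi(u),u)=u$.

It follows that
$$(u,t)\longmapsto T(\psi(u),(1-t)u)$$
is a homotopy in $\mathbb R^d\setminus\{0\}$ from the inclusion of $\mathbb S$ to a map that factors through $Q$. The inclusion is nonzero on reduced homology in degree $d-1$. Hence $\tilde H_{d-1}(Q)\ne0$.

For small $\tau$, pushing radially away from $p$ is a deformation retraction of $P\setminus\{p\}$ onto $Q$. If $p$ is on the relative boundary, $P\setminus\{p\}$ is star-shaped and therefore contractible. Otherwise it is homotopy equivalent to a sphere of dimension $\dim P-1$. This proves the claim.

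A relative interior point of $P$ lies in no proper face, so the claim gives $d=\dim P$. A relative interior point of a facet must lie in some $F(v)$ with $v\ne0$. Since $F(v)\ne P$, this face is the facet.

(b) The limit has score dimension $d-1$, which is the dimension of the facet. Any further reduction would contradict (a).

(c) For $v\in[\rho,\rho']$, the face $F(v)$ contains $E$ and is not $P$. It is therefore $E$ or one of the two facets. For each facet, the points $v$ such that $F(v)$ contains it form a nonempty closed subset of the segment. These two subsets are disjoint, so they cannot cover the segment. ∎

By iterating Lemma 3, we can pass to a reduced surrogate, with an $\varepsilon$-consistent rule, on any nonempty face of $P$.

## B Proof of Theorem 1

**(a)** Assume $\gamma_1=0$. Suppose either that the surrogate is steep and $\varepsilon=0$, or that it is a likelihood surrogate and $\varepsilon<1/6$.

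Pass to a reduced surrogate on the face where $\eta_y=0$ for $y>3$ and $q_j=0$ for $j>1$. This face is $\Delta^3\times[0,1]$. Write $q=q_1$, and let $\bot$ denote deferral to expert 1. All other experts and all classes $y>3$ have nonpositive reward on this face.

Let $\rho_k$ be a direction of the facet $\eta_k=0$, for $k=1,2,3$. On this facet, take $q=1$ and give probability $1/2$ to each of the other two classes. This point is decisive for $\bot$. By Lemma 2(c), $\rho_k\in R_\bot$.

Three nonzero vectors cannot be pairwise negative multiples of each other. After relabeling, we have $0\notin[\rho_2,\rho_3]$. Lemma 3(c) and the convexity of $R_\bot$ give a vector
$$v\in R_\bot\quad\text{with}\quad F(v)=\{e_1\}\times[0,1].$$

The point $\eta=(1/2,1/2,0)$, $q=2/3$ is decisive for $\bot$, and it satisfies $\eta_1(1-q)=1/6$. Choose $u\in D_\bot$ with $\hat\eta_1(u)(1-\hat q(u))>\varepsilon$. Its limit along $v$ has the form $\bar\psi(u)=(e_1,\bar q)$. By Lemma 2(c), the regret of deferring there satisfies $1-\bar q\le\varepsilon$.

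The loss at the vertex $z=(e_1,\mathbf 0)$ is nonincreasing along $v$. In the steep case, $\Gamma_z$ therefore contains a pair with estimate $(e_1,\bar q)$. This forces $\bar q<1$, contradicting $\varepsilon=0$. In the likelihood case, monotonicity gives
$$1-\bar q\ge\hat\eta_1(u)(1-\hat q(u))>\varepsilon,$$
which is again a contradiction.

**(b)** Assume $\gamma_1=\gamma$, and suppose $\varepsilon$ is below the stated bound. Pass to a reduced surrogate on the face where $q_j=0$ for $j>1$. The best reward is always at least $1/K>\varepsilon$, so the other experts have empty regions.

Let $\rho$ be a direction of the facet $q_1=1$. On this facet, $(e_y,1)$ is decisive for class $y$. The point with uniform $\eta$ is decisive for deferral. By Lemma 2(c), $\rho\in R_a$ for all $K+1$ remaining actions.

For each such action $a$, choose $u_a$ that lies in $D_a$ and in no other region. If $t\ge0$ and $u_a-t\rho\in D_b$, then $u_a\in D_b$, so $b=a$. Hence $-\rho\in R_a$.

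By Lemma 2(c), each of the $K+1$ actions is $\varepsilon$-optimal somewhere on $F(-\rho)$. Each therefore has positive reward somewhere on that face. The only proper face of $\Delta^K\times[0,1]$ with this property is $\Delta^K\times\{1\}$. Thus $F(-\rho)=F(\rho)$, contradicting Lemma 2(d).

**(c)** Let $\sigma$ be the logistic function. Use scores $(u_0,\dots,u_J)$ and put
$$\hat\eta_1=\sigma(u_0),\qquad \hat\eta_2=\sigma(-u_0),\qquad \hat q_j=\sigma(u_j).$$
The log loss is convex, and the link is onto the relative interior. Give the actions the affine scores $u_0,-u_0,u_1,\dots,u_J$. Each estimated reward is $\sigma$ of the corresponding score, so the linear rule is consistent. ∎

## C Proof of Remark 1

Let $Q=\{\beta\in\Delta^{K+1}:\beta_{K+1}\le1/2\}$, and let $\operatorname{Ent}$ be Shannon entropy. Define
$$\Phi(u)=\max_{\beta\in Q}\{\langle u,\beta\rangle+\operatorname{Ent}(\beta)\},\qquad L(u,(\eta,q))=(1+q)\Phi(u)-\langle u,(\eta,q)\rangle.$$
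This loss is convex in $u$ and affine in $(\eta,q)$. Let $\hat\beta$ be the maximizer that defines $\Phi(u)$, and set
$$\psi(u)=\frac{\hat\beta}{1-\hat\beta_{K+1}}=\Big(\operatorname{softmax}(u_{1:K}),\ \min\Big\{1,\frac{e^{u_{K+1}}}{\sum_{y\le K}e^{u_y}}\Big\}\Big).$$

Put $\beta=(\eta,q)/(1+q)$. The Pythagorean inequality for KL projections gives
$$L(u,(\eta,q))\ge(1+q)\big[\operatorname{Ent}(\beta)+\operatorname{KL}(\beta\|\hat\beta)\big],$$
with equality when $\beta=\hat\beta$. Taking $u=\log\beta'$, for positive $\beta'\in Q$ tending to $\beta$, shows that $H=(1+q)\operatorname{Ent}(\beta)$. Hence (E1) and (E2) hold.

If the estimate is not clipped, $\psi(u)$ is proportional to $e^u$. If it is clipped, $u_{K+1}$ is the unique largest score and $\hat q=1$. In both cases the argmax rule is consistent. ∎

## D Proof of Proposition 1

The log loss of (1) is a sum of two softmax cross-entropies, so it is convex. The link is onto the open simplex. The estimated reward of $A$ is
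$$\sum_{i:\,G_i\subseteq A}\operatorname{softmax}(u_1,\dots,u_m)_i.$$
A matroid basis has maximum weight exactly when no exchange of a single element increases its weight [15, Chapters 39–40]. The weights $u_i$ and their softmax values have the same order, so they have the same optimal bases. This proves consistency.

If $A$ is chosen and $A^*$ is optimal at $p$, then
$$p(A^*)-p(A)\le(p-\psi(u))(A^*)-(p-\psi(u))(A)\le\|p-\psi(u)\|_1.$$
Pinsker's inequality bounds the last expression by $\sqrt{2\mathcal E(u,p)}$. ∎

## E Proof of Theorem 2

Proposition 1 gives (iv) ⇒ (iii), and (iii) implies both (i) and (ii). It remains to derive (iv) from (i) or (ii), and to prove the regret bound.

### E.1 A Constant from Steepness

Fix an exact, steep, convex surrogate on $\Delta^Z$, and let $h=\max H$. By (E1), every $(p,l)\in\Gamma_z$ satisfies $p_zl\le h$. By steepness, it also satisfies $p_z>0$.

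Let $\kappa$ be the smaller of $1/(2n)$ and
$$\inf\{p'_z:\ z\in Z,\ \ (p,l),(p',l')\in\Gamma_z,\ \ p_z\ge1/(2n),\ \ l'\le l\}.$$
The pairs $(p',l')$ here lie in the compact sets $\Gamma_z\cap\{l'\le2nh\}$, so $\kappa>0$. For a likelihood surrogate, $\kappa=1/(2n)$. The surrogate and all its iterated limits satisfy
$$\psi_z(u)\ge\frac1{2n}\ \text{ and }\ L(u',e_z)\le L(u,e_z)\quad\Longrightarrow\quad\psi_z(u')\ge\kappa. \tag{3}$$

We show that $\mathcal A$ is matroidal in each of two cases. Together they prove all remaining assertions.

- **Case I.** There is an $\varepsilon$-consistent linear rule with $\varepsilon<\kappa$.
- **Case II.** The surrogate is a likelihood surrogate, and there is a convex rule with $\varepsilon=0$.

### E.2 Deleting Outcomes

For $Y\subseteq Z$, let $\mathcal A|Y$ be the family of maximal independent subsets of $Y$. A *system on $Y$* is a reduced iterated limit of our surrogate on $\Delta^Y$, together with a rule as in the relevant case whose actions are the members of $\mathcal A|Y$.

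Reduction gives a system on $Z$. In a system, let $S(v)$ be the set of outcomes that are vertices of $F(v)$. Let $\rho_s$ denote a facet direction with $S(\rho_s)=Y-s$.

**Lemma 4** (Traces). *In a system on $Y$, every $v\ne0$ satisfies*
$$\{A\cap S(v):v\in R_A\}=\mathcal A|S(v).$$
*Consequently, $\rho_s\in R_A$ if and only if $A-s\in\mathcal A|(Y-s)$. The limit along $\rho_s$ is a system on $Y-s$.*

*Proof.* Write $S=S(v)$, and let $X\in\mathcal A|S$. If $X$ is empty, all traces on $S$ are empty, and Lemma 2(c) supplies an action with $v\in R_A$. Otherwise, consider the uniform distribution on $X$. Every action that does not contain $X$ has regret at least $1/n>\varepsilon$ there. Lemma 2(c) gives $A\supseteq X$ with $v\in R_A$. Maximality gives $A\cap S=X$.

Conversely, suppose that $v\in R_A$ and that $(A\cap S)+x$ is independent for some $x\in S\setminus A$. Put
$$\delta=\frac1{2|A|+1}>\frac1{2n}.$$
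Give mass $2\delta$ to each element of $A$ and mass $\delta$ to $x$. Every other action misses an element of $A$, so this distribution is decisive for $A$. We can thus choose $u\in D_A$ with $\psi_x(u)\ge1/(2n)$.

The limit $\bar\psi(u)$ along $v$ is supported on $S$. By (3), it gives $x$ mass at least $\kappa$. The regret of $A$ at this limit is therefore at least $\kappa>\varepsilon$. This contradicts Lemma 2(c).

Finally, distinct members of an antichain have distinct traces on $Y-s$. The two consequences follow from this fact and from Lemmas 2(b) and 3(b). ∎

We will use two observations.

- If $s\notin A$, then $\rho_s\in R_A$, by Lemma 4.
- In the limit along $\rho_e$, the image of $\rho_s$, for $s\ne e$, is again a direction for deleting $s$, provided that this image is nonzero. Indeed, its face contains all remaining outcomes other than $s$, and the limit is reduced.

### E.3 Dependent Directions Force Twins

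**Lemma 5.** *Consider a system on $Y$ in which every outcome belongs to some action. Suppose that $(\rho_s)_{s\in X}$ is linearly dependent and contained in one cone $R_A$. Then there is $G\subseteq X$, with $|G|\ge2$, such that $(\rho_s)_{s\in G}$ is dependent and all elements of $G$ are twins in $\mathcal A|Y$.*

*Proof.* Choose a minimal dependent set $G\subseteq X$. Since facet directions are nonzero, $|G|\ge2$.

**Step 1: the dependence is positive.** Separate its coefficients by sign:
$$v:=\sum_{s\in G_+}\alpha_s\rho_s=\sum_{s\in G_-}\alpha_s\rho_s,\qquad \alpha_s>0.$$
The set $S(v)$ contains both $Y\setminus G_+$ and $Y\setminus G_-$, so it equals $Y$. Because the surrogate is reduced, $v=0$. By minimality, one of $G_+$ and $G_-$ is empty.

The vectors $(\rho_s)_{s\in G}$ therefore generate their linear span $W$ as a cone. It follows that $D_A+W=D_A$. It also follows that $L(\cdot,e_o)$ is constant along $W$ for every $o\in O:=Y\setminus G$.

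Fix $z\in G$. The vectors $(\rho_s)_{s\in G-z}$ are independent, so we can take limits along them one after another. This deletes the outcomes of $G-z$. Hence
$$\text{for every }u,\text{ the closure of }\psi(u+W)\text{ contains a point supported on }O+z. \tag{4}$$

**Step 2: if $D_B+W=D_B$, then $B$ contains all of $G$ or none of it.** Suppose instead that $y\in B\cap G$ and $z\in G\setminus B$. Choose $\delta\in(\varepsilon,\kappa)$. Give mass $\delta$ to each element of $B-y$ and the remaining mass to $y$. This distribution is decisive for $B$. Hence there is $u\in D_B$ with $\psi_o(u)<\kappa$ for all $o\in O$.

The losses $L(\cdot,e_o)$ are constant on $u+W$. By (3), we have $\psi_o(u')<1/(2n)$ for all $u'\in u+W$ and $o\in O$. The point $\bar p$ given by (4) therefore satisfies
$$\bar p(O)\le\frac{n-2}{2n}.$$
Some action contains $z$, whereas $B$ does not. The regret of $B$ at $\bar p$ is thus at least
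$$1-2\bar p(O)\ge 2/n>\varepsilon.$$
This is impossible, since $u+W\subseteq D_B$.

**Step 3: every region is invariant under $W$.** In Case I, the inclusion $W\subseteq R_A$ forces all the affine functions of the rule to have the same slope along each vector of $W$. Every region is therefore invariant.

In Case II, each $\psi_o=\exp(-L(\cdot,e_o))$, for $o\in O$, is constant along $W$. For a distribution $p$, let $p^z$ be obtained by moving all its mass in $G$ to $z$. The point in (4) is then $\psi(u)^z$.

Suppose that $D_B$ is invariant and that $B$ and $B'$ are both optimal at some $p$ of full support. Mixing $p$ with the uniform distribution on $B$ gives points arbitrarily close to $p$ that are decisive for $B$. Hence $p$ is a limit of estimates $\psi(u)$ with $u\in D_B$. By (4), $B$ is optimal at every $p^z$.

Now $p$ is a convex combination of the points $p^z$ with positive weights, and $p(B')=p(B)$. Thus $B'$ is also optimal at every $p^z$, and so on their convex hull.

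For each $s\in G$, this hull contains a point with support exactly $Y-s$. Optimality at that point gives $B'-s\in\mathcal A|(Y-s)$. By Lemma 4, $\rho_s\in R_{B'}$. Therefore $D_{B'}$ is invariant as well.

The sets on which the individual actions are optimal form a finite closed cover of the connected open simplex, and none of them is empty. Invariance consequently spreads from $A$ to every action.

Steps 2 and 3 together show that the elements of $G$ are twins. ∎

### E.4 The Exchange Axiom

Use Lemma 4 to delete all outcomes that belong to no action, and all but one outcome from every other twin class. Call the remaining set $Z'$. We have a system on $Z'$, and $\mathcal A|Z'$ has no twins. It suffices to show that $\mathcal A|Z'$ is the family of bases of a matroid. If $|Z'|\le2$, there can be no violation, so assume $|Z'|\ge3$.

Consider the following property of a system on $Y\subseteq Z'$:

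**(∗)** The facet directions can be chosen so that, for every $A\in\mathcal A|Y$, the family $(\rho_s)_{s\in Y\setminus A}$ is linearly independent.

**Property (∗) holds on $Z'$.** The family in question lies in $R_A$. A dependence would produce twins by Lemma 5.

**Property (∗) passes from $Y$ to $Y-e$, for $|Y|\ge3$.** Let $X\in\mathcal A|(Y-e)$, and let $A\in\mathcal A|Y$ be the member with $A-e=X$. By Lemma 4, $R_A$ contains $\rho_e$ and every $\rho_s$ with $s\notin A$. It therefore contains the family $(\rho_s)_{s\in Y\setminus X}$.

Suppose this family is dependent. Lemma 5 gives a dependent set $G\subseteq Y\setminus X$ of at least two twins. Some element of $G$ differs from $e$, and this element lies outside $A$. Since the elements of $G$ are twins, all of $G$ lies outside $A$. This contradicts (∗) on $Y$.

The family is thus independent. Its members other than $\rho_e$ remain independent modulo $\rho_e$, and their images are facet directions in the system on $Y-e$. If some $\rho_s$ with $s\neq e$ has zero image, then $s$ belongs to every member of $\mathcal A|(Y-e)$. For such an $s$, any facet direction can be used. This proves (∗) on $Y-e$.

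**There is no violation.** Suppose that $I,x,y,z$ in $Z'$ satisfy (2). Delete outcomes one at a time to obtain a system with (∗) on $Y=I+x+y+z$. Both $A=I+x$ and $B=I+y+z$ belong to $\mathcal A|Y$.

Property (∗), applied to $A$, shows that $\rho_y$ and $\rho_z$ are linearly independent. By (2), the sets $B-y$ and $B-z$ are maximal independent subsets of $Y-y$ and $Y-z$, respectively. Lemma 4 gives $\rho_y,\rho_z\in R_B$.

By Lemma 3(c), some $v\in[\rho_y,\rho_z]\subseteq R_B$ has $S(v)=I+x$. Lemma 4 now says that $B\cap S(v)=I$ is a maximal independent subset of $I+x$. But $I+x$ is independent, a contradiction.

Hence $\mathcal A$ is matroidal. ∎

## F Limitations

Theorem 2 concerns 0/1-valued target losses and steep surrogates that estimate the full outcome distribution. We do not classify general cost matrices or non-steep surrogates. Theorem 1 concerns surrogates that are affine in the label indicator and the correctness vector.

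All the negative results require that no score be invalid. They do not rule out the losses of [1, 2], or the nonlinear decision rule of [4]. The regret bounds are worst-case statements about population minimizers, and we do not claim that their constants are optimal.
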